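\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{indentfirst}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\begin{center}
{\Large\bf The Limiting Distribution of Minimum Energy Designs:\\[4pt] A Short Proof Using Rescaled Copies}\\
\vspace{.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A minimum energy design (MED) represents a probability density by a set of well-separated points. Its use for sampling rests on a theorem of Joseph, Wang, Gu, Lyu, and Tuo, according to which the design points converge in distribution to the target density, for a family of distances that need not be metrics. The usual route to such a result begins with the exact asymptotics of the optimal criterion value. In this article, we give an elementary proof of about one page that needs only the fact that this value tends to zero. The idea is to compare the design with copies of its own pieces: if the points in a cube can be reproduced, with better separation, in $k$ disjoint places, then they make up less than $1/k$ of the design. The proof removes the Lipschitz and smallest-index assumptions of the original theorem, and it extends to designs that are only approximately optimal.
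\end{abstract}

\section{Introduction}

When a posterior density is expensive to evaluate, it is desirable to represent it by a small set of points that are spread apart. Minimum energy design (MED), introduced by \citet{Joseph2015}, does this by maximizing the smallest weighted distance between two points, with weights that permit closer spacing where the density is high. \citet{Joseph2019} improved the projections of these designs by allowing an $\ell_s$-type distance with any $s>0$. Their Theorem 1 states that the empirical distribution of the design converges to the target for each such $s$. They describe its proof as long and technical, and place it in a supplement.

The theorem has a simple explanation. As an example, take the uniform density on the unit square, so that the MED just maximizes the smallest distance. Suppose that a square of side $0.32$ holds at least one ninth of the $n$ points. Magnify this square to side $0.33$ and lay out nine copies of it in a $3\times3$ array, with gaps of $0.005$. We now have at least $n$ points. Distances within a copy have increased, and for large $n$ the gaps keep points in different copies farther apart than the closest pair of the original design. This contradicts optimality. Thus a square of probability $0.1024$ eventually holds less than $1/9\approx0.111$ of the points. We will see that the ratio of these two numbers can be brought arbitrarily close to one by using smaller squares, for any continuous density, and that nothing more is needed.

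The closest earlier results come from the study of best packing. For the Euclidean distance, \citet{BHS2007} found the limiting distribution of best-packing points on rectifiable sets, and \citet{BHS2008} treated the weighted problem. The former paper first derives the exact asymptotics of the packing distance from those of Riesz energies. It then bounds the proportion of points in a subset from above, and obtains the lower bound by passing to the complement. We borrow this last device. The asymptotics on a cube can also be obtained directly, by filling the cube with rescaled copies of a good configuration. This idea is classical in quantization and in energy minimization \citep{Graf2000,Hardin2005}, and \citet{HSV2020} and \citet{Cohn2021} have developed general frameworks around it.

Even on a cube, that route has three stages before one reaches the distribution of the points. One shows that a limiting packing constant exists and is positive, bounds the weighted problem in terms of this constant, and constructs designs that match the bound. The constant then cancels from the answer. Our contribution is to apply the copying idea to a piece of the weighted MED itself, so that a single comparison replaces all three stages. Neither the constant nor the order of magnitude of the packing distance enters the proof. We have not seen the supplement of \citet{Joseph2019} or the proofs in \citet{BHS2008}, and we claim no priority for the general idea of comparing the numbers of points in different cubes.

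Section 2 recalls the criterion and states the theorem, which is proved in Section 3. Section 4 discusses other distances and approximate designs, and Section 5 contains some closing remarks.

\section{Minimum Energy Designs}

Let $\X=[0,1]^p$, and let $q$ be a positive continuous function on $\X$, called the charge function. For $s\in(0,\infty)$, put
\[
d_s(\bm u,\bm v)=\left(\frac1p\sum_{l=1}^p|u_l-v_l|^s\right)^{1/s}.
\]
A design $\bm D=\{\bm x_1,\ldots,\bm x_n\}\subset\X$ with $n\ge2$ is an MED if it maximizes
\[
\psi(\bm D)=\min_{i\ne j}\frac{d_s(\bm x_i,\bm x_j)}{q(\bm x_i)q(\bm x_j)}.
\]
Multiplying $q$ by a constant does not change the maximizers, so we may assume that $f=1/q^{2p}$ integrates to one. It is convenient to work with $W=\psi^p$, that is,
\begin{equation}\label{eq:W}
W(\bm D)=\min_{i\ne j}w(\bm x_i,\bm x_j),\qquad
w(\bm u,\bm v)=\sqrt{f(\bm u)f(\bm v)}\;d_s(\bm u,\bm v)^p.
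\end{equation}
The continuous function $W$ attains a positive maximum $w_n$ on $\X^n$. Hence an MED exists, and its points are distinct.

Throughout, a \emph{cube} is a closed cube of positive volume in $\X$ with sides parallel to the axes. A \emph{grid} is the division of $\X$ into $m^p$ equal cubes, called cells, for some integer $m\ge1$. If $n>m^p$, then two of any $n$ points share a cell, and so $w_n\le m^{-p}\max f$. Therefore
\begin{equation}\label{eq:zero}
w_n\to0\quad\text{as }n\to\infty.
\end{equation}
This is the only estimate of $w_n$ required for the following result.

\begin{theorem}\label{th:main}
Let $q$ be positive and continuous on $\X$, and fix $s\in(0,\infty)$. For each $n\ge2$, let $\bm D_n$ be any $n$-point MED, and let $\PP_n(A)=\mathrm{card}(\bm D_n\cap A)/n$ for Borel sets $A\subset\X$. Then $\PP_n$ converges weakly to the probability measure $\PP$ with density $f\propto1/q^{2p}$.
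\end{theorem}

This contains Theorem 1 of \citet{Joseph2019}, which assumes in addition that $q$ is Lipschitz and that ties among optimal designs are broken by choosing the smallest index. Positivity of $q$ is implicit in their statement, since $1/q^{2p}$ is not integrable near a zero of a Lipschitz function.

\section{A SHORT PROOF OF CONVERGENCE}

For a cube $A$ with volume $|A|$, define
\[
L(A)=|A|\min_Af,\qquad U(A)=|A|\max_Af.
\]
These are the lower and upper Riemann estimates of its probability. The first lemma is the argument of the introduction for a general density.

\begin{lemma}\label{lem:copy}
Let $A$ be a cube, and let $B_1,\ldots,B_k$ be pairwise disjoint cubes with $L(B_i)>U(A)$ for every $i$. Then $\PP_n(A)<1/k$ for all large $n$.
\end{lemma}

\begin{proof}
Let $T_i$ map $A$ onto $B_i$ by a dilation and a translation. It multiplies $d_s^p$ by $|B_i|/|A|$. Thus, for distinct $\bm u,\bm v\in\bm D_n\cap A$,
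\begin{equation}\label{eq:copy}
w(T_i\bm u,T_i\bm v)\ge\frac{L(B_i)}{|A|}\,d_s(\bm u,\bm v)^p
>\frac{U(A)}{|A|}\,d_s(\bm u,\bm v)^p\ge w(\bm u,\bm v)\ge w_n.
\end{equation}
For $i\ne j$, the function $w$ has a positive minimum on the compact set $B_i\times B_j$, and by (\ref{eq:zero}) this minimum exceeds $w_n$ for large $n$. For such $n$, every pair of distinct points in $\bigcup_{i=1}^kT_i(\bm D_n\cap A)$ has $w>w_n$. By the definition of $w_n$, this set has fewer than $n$ points. Its size is $kn\PP_n(A)$, so $\PP_n(A)<1/k$.
\end{proof}

Next we count how many copies will fit. The total probability is one, so there should be room for about $1/t$ cubes of probability $t$.

\begin{lemma}\label{lem:room}
Fix $\theta\in(0,1)$. For all sufficiently small $t>0$, there are more than $\theta/t$ pairwise disjoint cubes $B$ with $L(B)>t$.
\end{lemma}

\begin{proof}
Since $\int f=1$, we can fix a grid whose cells $Q$ satisfy $\sum_QL(Q)>\theta$. Let $m_Q$ be the largest integer strictly less than $\{L(Q)/t\}^{1/p}$, which is positive for small $t$. Cut each $Q$ into $m_Q^p$ equal cubes $B$. These satisfy $L(B)\ge L(Q)/m_Q^p>t$. Shrinking them slightly about their centers makes them disjoint and preserves $L(B)>t$. Their number is $\sum_Qm_Q^p$, and $t\sum_Qm_Q^p\to\sum_QL(Q)>\theta$ as $t\to0$.
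\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $\theta\in(0,1)$. On any sufficiently fine grid, Lemma \ref{lem:room} applies with $t=U(A)$ for every cell $A$, because $U(A)\le|A|\max f$. Lemma \ref{lem:copy} then gives
\[
\PP_n(A)\le U(A)/\theta\quad\text{for every cell $A$ and all large $n$.}
\]
Let $g:\X\to[0,1]$ be continuous. The cells cover $\X$ and $g\ge0$, so
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\int g\,d\PP_n\le\frac1\theta\sum_A|A|\,\max_Af\,\max_Ag.
\end{equation}
By uniform continuity, the sum tends to $\int gf\,d\bm x=\int g\,d\PP$ as the grid is refined. Letting $\theta\to1$ afterwards, we obtain $\limsup_n\int g\,d\PP_n\le\int g\,d\PP$. The same inequality for $1-g$ gives $\liminf_n\int g\,d\PP_n\ge\int g\,d\PP$. Every continuous function on $\X$ has the form $a+bg$ with constants $a,b$ and such a $g$, so $\PP_n$ converges weakly to $\PP$.
\end{proof}

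\section{EXTENSIONS OF THE RESULT}

The proof of Theorem \ref{th:main} is now complete. In this section we note two further situations in which the same argument applies.

\subsection{Other Distances}

The triangle inequality was never used, which is why $s<1$ needed no special treatment. The proof works for any distance of the form $\rho(\bm u-\bm v)$, where $\rho$ is continuous and even on $\mathbb R^p$ and
\begin{equation}\label{eq:rho}
\rho(\bm x)>0\ \text{ for }\bm x\ne\bm0,\qquad
\rho(\lambda\bm x)=\lambda\rho(\bm x)\ \text{ for }\lambda>0.
\end{equation}
The only change is a constant factor in the bound preceding (\ref{eq:zero}). This covers $s=\infty$. It also covers the distance $d_s(\bm\Sigma^{-1/2}\bm u,\bm\Sigma^{-1/2}\bm v)$ that \citet{Joseph2019} recommend for correlated distributions, for any fixed positive definite $\bm\Sigma$.

\subsection{Approximate Designs}

Numerical algorithms seldom find an exact MED, and a heuristic design need not have the right limit. For example, greedy best-packing sequences can fail to be uniformly distributed, even on an interval \citep{Lopez2010}. It is therefore useful to know how the error in the limit depends on the efficiency $W(\bm D_n)/w_n$. The next result gives a bound, and also allows the density to vanish. For the Euclidean distance, designs whose efficiency tends to one were already considered by \citet{BHS2008}. The few changes needed in the proof are given in the Appendix.

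\begin{theorem}\label{th:approx}
Let $f$ be any continuous probability density on $\X$, with distribution $\PP$. Define $W$ and $w_n$ as in Section 2, using in (\ref{eq:W}) any distance from Section 4.1. Let $\bm D_n$ be $n$-point designs with empirical measures $\PP_n$, and suppose that $\liminf_nW(\bm D_n)/w_n\ge\alpha$ for some $\alpha\in(0,1]$. Then every weak subsequential limit $\mu$ of $\PP_n$ satisfies
\[
\mu(S)\le\PP(S)/\alpha\quad\text{and}\quad|\mu(S)-\PP(S)|\le1-\alpha
\]
for all Borel sets $S\subset\X$. If $\alpha=1$, then $\PP_n$ converges weakly to $\PP$.
\end{theorem}

Both bounds are sharp. To see this, take $f=1$ and multiply every point of an MED by $\alpha^{1/p}$. The resulting designs have efficiency $\alpha$, and their limit is uniform on a cube $S$ of volume $\alpha$.

\section{CONCLUSIONS}

This article derived the limiting distribution of an MED from one consequence of optimality: a better design cannot be assembled from copies of one of its pieces. Apart from compactness, the only other tools were the pigeonhole principle and Riemann sums. No rule for breaking ties is needed, because the competing design improves on the optimal value at every pair of points.

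The argument does not give the asymptotic value of $w_n$, which the packing-constant approach provides. It also does not cover the product criterion obtained as $s\to0$, which lies outside the original theorem as well. When $p\ge2$, points in disjoint cubes can share a coordinate, so their product distance can vanish and the copies in Lemma \ref{lem:copy} can interfere with one another. That case would require a further idea.

\begin{center}
{\Large\bf APPENDIX}
\end{center}

\begin{proof}[Proof of Theorem \ref{th:approx}]
We still have $w_n\to0$, and $w_n>0$ because $f$ is positive on some cube.

Lemma \ref{lem:copy} holds for the present designs under the hypothesis that $\alpha L(B_i)>U(A)$ for every $i$. Indeed, choose $\beta\in(0,\alpha)$ such that $\beta L(B_i)>U(A)$ for every $i$. For large $n$, the calculation in (\ref{eq:copy}) gives
\[
\beta\,w(T_i\bm u,T_i\bm v)>w(\bm u,\bm v)\ge W(\bm D_n)\ge\beta w_n.
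\]
The hypothesis forces $f>0$ on each $B_i$, so the rest of that proof is unchanged. Lemma \ref{lem:room} also holds: in its proof, discard the cells with $L(Q)=0$.

Taking $t=U(A)/\alpha$, we get $\PP_n(A)\le U(A)/(\alpha\theta)$ for large $n$, for each cell of a sufficiently fine grid with $U(A)>0$. This bound also holds when $U(A)=0$, since a design point in $A$ would make $W(\bm D_n)=0$. Thus (\ref{eq:upper}) holds with $\alpha\theta$ in place of $\theta$, and
\[
\limsup_{n\to\infty}\int g\,d\PP_n\le\frac1\alpha\int g\,d\PP
\]
for every continuous $g:\X\to[0,1]$. If $\alpha=1$, convergence follows as before. In general, $\PP-\alpha\mu$ gives a nonnegative integral to every nonnegative continuous function, so it is a nonnegative measure. Hence $\mu(S)\le\PP(S)/\alpha$ and $\mu(S)-\PP(S)\le(1-\alpha)\mu(S)\le1-\alpha$. Applying the last inequality to $\X\setminus S$ completes the proof.
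\end{proof}

\begin{thebibliography}{99}

\bibitem[Borodachov et~al.(2007)]{BHS2007}
Borodachov, S. V., Hardin, D. P., and Saff, E. B. (2007), ``Asymptotics of Best-Packing on Rectifiable Sets,'' \emph{Proceedings of the American Mathematical Society}, 135, 2369--2380.

\bibitem[Borodachov et~al.(2008)]{BHS2008}
Borodachov, S. V., Saff, E. B., and Hardin, D. P. (2008), ``Asymptotics of Weighted Best-Packing on Rectifiable Sets,'' \emph{Sbornik: Mathematics}, 199, 1579--1595.

\bibitem[Cohn and Salmon(2021)]{Cohn2021}
Cohn, H., and Salmon, A. (2021), ``Sphere Packing Bounds via Rescaling,'' arXiv:2108.10936.

\bibitem[Graf and Luschgy(2000)]{Graf2000}
Graf, S., and Luschgy, H. (2000), \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Mathematics 1730, Berlin: Springer.

\bibitem[Hardin and Saff(2005)]{Hardin2005}
Hardin, D. P., and Saff, E. B. (2005), ``Minimal Riesz Energy Point Configurations for Rectifiable $d$-Dimensional Manifolds,'' \emph{Advances in Mathematics}, 193, 174--204.

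\bibitem[Hardin et~al.(2020)]{HSV2020}
Hardin, D. P., Saff, E. B., and Vlasiuk, O. (2020), ``Asymptotic Properties of Short-Range Interaction Functionals,'' arXiv:2010.11937.

\bibitem[Joseph et~al.(2015)]{Joseph2015}
Joseph, V. R., Dasgupta, T., Tuo, R., and Wu, C. F. J. (2015), ``Sequential Exploration of Complex Surfaces Using Minimum Energy Designs,'' \emph{Technometrics}, 57, 64--74.

\bibitem[Joseph et~al.(2019)]{Joseph2019}
Joseph, V. R., Wang, D., Gu, L., Lyu, S., and Tuo, R. (2019), ``Deterministic Sampling of Expensive Posteriors Using Minimum Energy Designs,'' \emph{Technometrics}, 61, 297--308. Statements are cited from the preprint arXiv:1712.08929 (2017).

\bibitem[L\'opez Garc\'ia and Saff(2010)]{Lopez2010}
L\'opez Garc\'ia, A., and Saff, E. B. (2010), ``Asymptotics of Greedy Energy Points,'' \emph{Mathematics of Computation}, 79, 2287--2316.

\end{thebibliography}

\end{document}
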